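\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{lem}{\bf Lemma}
\newtheorem{thm}{\bf Theorem}
\newtheorem{cor}{\bf Corollary}
\theoremstyle{remark}
\newtheorem{rem}{\bf Remark}

\begin{document}

\title{A Short Proof of the Optimality of Deterministic Scheduling with Continuous Channel States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transmitter can save power by holding packets until its channel improves, at the price of longer delay. Wu and Chen studied this tradeoff for a single link with a finite buffer, finitely many rates, and an i.i.d. channel gain that has a density on a bounded interval away from zero. The energy per slot is a strictly increasing function of the rate divided by the gain. They wrote power minimization under an average delay constraint as a variational problem, and constructed from an optimal solution a sequence of deterministic solutions whose power tends to the minimum. In this paper, we replace the construction and its error analysis by one exchange argument. We show that every optimal solution is already deterministic outside a set of gains of measure zero, with a rate that is nondecreasing in the gain. Their theorem therefore holds with zero error. The proof uses one perturbation and the sign of one integral.
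\end{abstract}

\section{Introduction}
Battery-powered wireless devices must deliver their packets both quickly and cheaply. Over a fading channel the two demands conflict, and a cross-layer scheduler balances them by choosing the rate from the queue length and the channel gain. Since this is a constrained control problem, the best scheduler may have to randomize. It is useful to know when randomization can be dropped, and why.

The delay-power tradeoff has a long history \cite{BG,GKS,ABK,LCL,CCLS}. Berry and Gallager \cite{BG} analyzed it for large delays. Structural properties of optimal policies were derived from Markov decision theory in \cite{GKS,ABK}. For models with finitely many states, \cite{LCL} and \cite{CCLS} obtained optimal threshold policies, which in general randomize at a threshold. There are also general results that remove randomization when the state distribution has no atoms. Dvoretzky, Wald, and Wolfowitz \cite{DWW} deduced such a result from Lyapunov's convexity theorem. Analogues for discounted or uniformly absorbing Markov decision processes are given in \cite{FP,DP}.

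The closest work is that of Wu and Chen \cite{WC}, who treated a continuous channel state. Starting from an optimal solution with power $P^{*}$, they divide the range of gains into $M$ cells and reassign the rates within each cell through an inverse distribution function. Seven lemmas and three theorems then show that the result is feasible, is deterministic, and has power at most $(1+\epsilon)P^{*}$ for large $M$. The abstract of their journal article \cite{WCj} states that a deterministic policy achieves the optimal tradeoff for continuous fading, including Rayleigh fading. We have not had access to the proofs in that article, and we claim no priority for exact optimality.

In this paper, we prove the theorem of \cite{WC}, under its assumptions, by showing that the optimal solution need not be rebuilt. Suppose that, at some queue length, a higher rate is used below a certain gain and a lower rate above it. Exchanging the two rates leaves every constraint intact and saves power. Hence, at an optimum, the rates occupy disjoint intervals of gains, and the policy is deterministic. This argument needs no partition into cells, inverse function, or error estimate. It also needs no Lagrange multiplier, value function, or convexity theorem.

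The exchange idea is classical. It underlies the rearrangement inequalities \cite[Ch.~X]{HLP} and the monotonicity of optimal transport on the line \cite[Ch.~2]{San}. It is also related to the monotone procedures of Karlin and Rubin \cite{KR} and to the perturbation in Lindenstrauss's proof of Lyapunov's theorem \cite{Lin}. Our contribution is to apply it directly to the variational problem, whose delay, channel, and balance constraints depend only on two marginals. None of these results is invoked in the proof.

\section{System Model}
We use the slotted link of \cite{WC}. In each slot, $k\in\{0,\dots,A\}$ packets arrive with probability $\alpha_{k}$, and $\overline{a}=\sum_{k}k\alpha_{k}>0$. The queue length $q$ lies in $\mathcal{Q}=\{0,\dots,Q\}$. The rate $s$, which is the number of packets sent in the slot, lies in $\mathcal{S}=\{0,\dots,S_{max}\}$, where $S_{max}\geq A$. The rates that cause neither underflow nor overflow form the set
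\begin{equation}
\mathcal{S}_{q}=\{s\in\mathcal{S}: 0\leq q-s\leq Q-A\}.
\end{equation}
We take $Q\geq A$, since otherwise no rate is ever allowed. Then $\mathcal{S}_{q}$ contains $\min\{q,A\}$ and is nonempty.

The channel gain $h$ is i.i.d. over the slots. It has a bounded density $f_{H}$ on $\mathcal{H}=(h_{min},h_{max}]$, where $0<h_{min}<h_{max}<\infty$. Sending $s$ packets at gain $h$ costs energy $\xi(s)/h$, where $\xi$ is nonnegative and strictly increasing. The scheduler seeks the least average power for which the average delay is at most $D_{th}$.

\section{The Optimal Policy is Deterministic Almost Everywhere}
In this section, we first state the variational problem in terms of two marginals. Lemma~\ref{lem:ex} and Theorem~\ref{thm:main} then give the whole proof of the optimality of deterministic scheduling. Afterwards, we identify the particular solutions constructed in \cite{WC}.

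The variable is the steady-state density $g(q,s,h)$ of queue length, rate, and gain, which is measurable in $h$. Its marginals are
\begin{equation}
w_{g}(q,h)=\sum_{s}g(q,s,h),\quad p_{g}(q,s)=\int_{\mathcal{H}}g(q,s,h)\,dh,
\end{equation}
with $p_{g}(q,s)=0$ for $q\notin\mathcal{Q}$. In this notation, problem (9) of \cite{WC} reads
\begin{subequations}\label{prob}
\begin{align}
\min_{g}\ \ & P(g)=\int_{\mathcal{H}}\sum_{q,s}\frac{\xi(s)}{h}\,g(q,s,h)\,dh\\
\text{s.t.}\ \ & \sum_{q,s}q\,p_{g}(q,s)\leq\overline{a}D_{th},\label{c:delay}\\
& \sum_{q}w_{g}(q,h)=f_{H}(h),\label{c:chan}\\
& \sum_{k,s}\alpha_{k}\,p_{g}(q+s-k,s)=\sum_{s}p_{g}(q,s),\label{c:bal}\\
& g(q,s,h)\geq 0,\label{c:pos}\\
& g(q,s,h)=0\quad\text{if } s\notin\mathcal{S}_{q},\label{c:adm}
\end{align}
\end{subequations}
where the free variables range over all of $\mathcal{Q}$, $\mathcal{S}$, and $\mathcal{H}$. Note that \eqref{c:delay}--\eqref{c:bal} involve $g$ only through $w_{g}$ and $p_{g}$.

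The policy of $g$ selects rate $s$ with probability $g(q,s,h)/w_{g}(q,h)$ wherever $w_{g}(q,h)>0$. Accordingly, $g$ is \emph{deterministic} if, for every $(q,h)$, at most one $s$ has $g(q,s,h)>0$. As in \cite{WC}, let $g^{*}$ be an optimal solution and $P^{*}=P(g^{*})$. Remark~\ref{rem:exist} confirms that one exists whenever the problem is feasible. The abbreviation a.e. refers to Lebesgue measure on $\mathcal{H}$.

\begin{lem}\label{lem:ex}
For any $q\in\mathcal{Q}$, $t\in\mathcal{H}$, and rates $s<s'$, at least one of the following two masses is zero:
\begin{equation}
U=\int_{h_{min}}^{t}\!g^{*}(q,s',h)\,dh,\quad V=\int_{t}^{h_{max}}\!g^{*}(q,s,h)\,dh.
\end{equation}
\end{lem}
\begin{proof}
Suppose that $m=\min\{U,V\}>0$, and put
\begin{equation}\label{eq:delta}
\delta(h)=
\begin{cases}
-\frac{m}{U}\,g^{*}(q,s',h), & h\leq t,\\[2pt]
\phantom{-}\frac{m}{V}\,g^{*}(q,s,h), & h>t.
\end{cases}
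\end{equation}
Then $\int_{\mathcal{H}}\delta\,dh=-m+m=0$. Form $g$ from $g^{*}$ by adding $\delta$ to $g^{*}(q,s',\cdot)$ and subtracting $\delta$ from $g^{*}(q,s,\cdot)$. Neither marginal changes, so \eqref{c:delay}--\eqref{c:bal} hold. Constraint \eqref{c:pos} holds because $m/U\leq1$ and $m/V\leq1$. Constraint \eqref{c:adm} holds because $U,V>0$ forces $s,s'\in\mathcal{S}_{q}$. Thus $g$ is feasible. Since $\delta$ has integral zero,
\begin{equation}
P(g)-P^{*}=\big(\xi(s')-\xi(s)\big)\int_{\mathcal{H}}\delta(h)\Big(\frac{1}{h}-\frac{1}{t}\Big)dh.
\end{equation}
The integrand is nonpositive. It is negative wherever $\delta(h)\neq0$ and $h\neq t$, which is a set of positive measure. Hence $P(g)<P^{*}$, a contradiction.
\end{proof}

\begin{thm}\label{thm:main}
For every optimal solution $g^{*}$ of problem \eqref{prob}, there is a rule $\sigma(q,h)\in\mathcal{S}_{q}$, nondecreasing in $h$, such that
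\begin{equation}\label{eq:y}
y(q,s,h)=w_{g^{*}}(q,h)\,\mathbb{I}\{s=\sigma(q,h)\}
\end{equation}
equals $g^{*}$ a.e. The solution $y$ is feasible and deterministic, and $P(y)=P^{*}$.
\end{thm}
\begin{proof}
Fix $q$. Let $\sigma(q,t)$ be the largest rate $r$ with $\int_{h_{min}}^{t}g^{*}(q,r,h)\,dh>0$, or $\min\mathcal{S}_{q}$ if there is none. Such rates lie in $\mathcal{S}_{q}$, and the set of them grows with $t$. So $\sigma(q,t)$ lies in $\mathcal{S}_{q}$ and is nondecreasing in $t$.

Let $s\in\mathcal{S}_{q}$. If $\sigma(q,t)<s$, then $g^{*}(q,s,\cdot)$ has no mass to the left of $t$, by the definition of $\sigma$. If $\sigma(q,t)>s$, then it has no mass to the right of $t$, by Lemma~\ref{lem:ex} with $s'=\sigma(q,t)$. Therefore $g^{*}(q,s,\cdot)$ vanishes a.e. on both of the intervals $\{t:\sigma(q,t)<s\}$ and $\{t:\sigma(q,t)>s\}$. For a.e. $h$, only the rate $\sigma(q,h)$ can then contribute to $w_{g^{*}}(q,h)$, which means that $y=g^{*}$ a.e.

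It follows that $p_{y}=p_{g^{*}}$ and $P(y)=P^{*}$. By \eqref{eq:y}, $y$ is deterministic, satisfies \eqref{c:pos} and \eqref{c:adm}, and has $w_{y}=w_{g^{*}}$ everywhere. Hence $y$ is feasible.
\end{proof}

This proves the optimality of deterministic scheduling, with a single policy that serves for every $\epsilon$. Theorems 1--3 of \cite{WC} are worded for specific solutions $y_{M}$, and we now recover that wording as well.

Divide $\mathcal{H}$ into $M$ equal half-open cells $I_{1},\dots,I_{M}$. For each $q$, divide $I_{k}$ into consecutive, possibly empty, intervals $J_{k,s,q}$, $s\in\mathcal{S}_{q}$, placed in increasing order of $s$, such that
\begin{equation}\label{eq:J}
\int_{J_{k,s,q}}w_{g^{*}}(q,h)\,dh=\int_{I_{k}}g^{*}(q,s,h)\,dh.
\end{equation}
The level sets of $\sigma(q,\cdot)$ give one such division. Set $y_{M}(q,s,h)=w_{g^{*}}(q,h)$ if $s\in\mathcal{S}_{q}$ and $h\in\bigcup_{k}J_{k,s,q}$, and $y_{M}(q,s,h)=0$ otherwise. This is the solution in Eqs. (11)--(13) of \cite{WC}, where the endpoints are written through the inverse of a primitive of $w_{g^{*}}(q,\cdot)$. If that primitive is not invertible, any division satisfying \eqref{eq:J} may be used.

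\begin{cor}\label{cor}
For every $M\geq1$, we have $y_{M}=g^{*}$ a.e. The solution $y_{M}$ is feasible and deterministic, and $P(y_{M})=P^{*}$. In particular, $P^{*}\leq P(y_{M})\leq(1+\epsilon)P^{*}$ for every $\epsilon>0$.
\end{cor}
\begin{proof}
On $I_{k}$, each of $\sum_{r\leq s}y_{M}(q,r,\cdot)$ and $\sum_{r\leq s}y(q,r,\cdot)$ is $w_{g^{*}}(q,\cdot)$ times the indicator of an initial segment of $I_{k}$. So one of them dominates the other. Their integrals are equal by \eqref{eq:J} and Theorem~\ref{thm:main}, so they agree a.e. Taking differences in $s$ gives $y_{M}=y=g^{*}$ a.e. The last paragraph of the proof of Theorem~\ref{thm:main} now applies to $y_{M}$.
\end{proof}

The following remarks are not needed for the theorem of \cite{WC}.

\begin{rem}\label{rem:exist}
The existence of $g^{*}$, taken as given in \cite{WC}, holds whenever problem \eqref{prob} is feasible. Let $K$ be the set of $g\in L^{2}(\mathcal{H})^{\mathcal{Q}\times\mathcal{S}}$ that satisfy the constraints, with the pointwise ones required only a.e. It is nonempty, closed, and convex, and it is bounded since $0\leq g\leq f_{H}$. A bounded closed convex subset of a Hilbert space is weakly compact \cite[Cor.~3.22]{Bre}. So the continuous linear functional $P$ has a minimizer $g\in K$. On the null set of gains where a constraint fails, redefine $g(q,s,h)$ as $p_{g}(q,s)f_{H}(h)$. The result is feasible and optimal.
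\end{rem}

\begin{rem}
Under i.i.d. fading, the current gain is independent of the current queue length. The density of an actual stationary system therefore satisfies
\begin{equation}\label{eq:ind}
w_{g}(q,h)=f_{H}(h)\sum_{s}p_{g}(q,s),
\end{equation}
whereas \eqref{c:chan} constrains only the sum over $q$. Condition \eqref{eq:ind} is linear and involves only the two marginals. If it is added to problem \eqref{prob}, all the statements above hold with the same proofs.
\end{rem}

\begin{rem}
Lemma~\ref{lem:ex} and Theorem~\ref{thm:main} also hold for any density on $\mathcal{H}=(0,\infty)$, such as that of Rayleigh fading, provided that $g^{*}$ exists and $P^{*}<\infty$. One need only check that $\delta(h)/h$ is integrable. This follows from $\int_{\mathcal{H}}|\delta(h)|h^{-1}dh\leq P^{*}/\xi(s')+V/t$.
\end{rem}

\section{Numerical Results}
In this section, we illustrate the exchange by a closed-form calculation with the parameters of \cite{WC}. The gain is uniform on $(0.5,10]$, $\xi(s)=2^{s}-1$, $A=S_{max}=2$, and $Q=10$. Suppose that a queue length $q\in\{2,\dots,9\}$ has probability $\beta>0$, and that the scheduler tosses a fair coin there between rates $1$ and $2$. Then $g(q,1,h)=g(q,2,h)=\beta/19$, and this queue length contributes
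\begin{equation}
\frac{4\beta}{19}\ln 20\approx0.631\beta
\end{equation}
to the average power.

Apply the exchange \eqref{eq:delta} to $g$ at $t=5.25$, where $U=V=\beta/4$. The new policy sends one packet when $h\leq5.25$ and two packets otherwise. The contribution falls to
\begin{equation}
\frac{2\beta}{19}\Big(\ln\frac{21}{2}+3\ln\frac{40}{21}\Big)\approx0.451\beta.
\end{equation}
Each rate is still used half of the time at this queue length, so the queue transition probabilities and the average delay do not change.

\section{Conclusion}
We proved the theorem of Wu and Chen on deterministic scheduling by one exchange of rates. The exchange preserves the two marginals that enter the constraints, so an optimal solution must order its rates by the channel gain. Different rates can then meet only at thresholds, which have probability zero when the gain has a density. Every optimal solution of their problem is therefore a deterministic threshold solution almost everywhere, and each of their approximating solutions is exactly optimal.

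\end{document}
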